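\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Sym}{\mathbb{S}^d}
\newcommand{\lh}{\widehat{\lambda}}
\newcommand{\vh}{\widehat{v}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Rem}{Rem}
\DeclareMathOperator{\artanh}{artanh}

\title{The sharp matrix-vector complexity of the largest eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, with its leading constant, the number of matrix-vector products that an adaptive randomized algorithm needs to estimate the largest eigenvalue of a real $d\times d$ matrix $0\preceq M\preceq I$ to accuracy $\epsilon$. The answer is $(1+o(1))\log d/\sqrt{32\epsilon}$ when $\log^2 d/d^2\le\epsilon=o(1)$, and $(1-o(1))d$ when $\epsilon=o(\log^2 d/d^2)$.

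Braverman, Hazan, Simchowitz and Woodworth showed that $(1-\beta)d$ products leave an error of order $1/d^2$ with probability $\Omega(\sqrt\beta)$. We raise the error to its optimal order $\log^2d/d^2$, and the probability to any constant below one. The proofs combine polynomial interpolation in the Fourier domain with spectra whose multiplicities are random.
\end{abstract}

\section{Introduction}

The largest eigenvalue of a large symmetric matrix is usually computed from products $v\mapsto Mv$. This paper asks how accurate an estimate can be after $T$ such products, when the vectors may be chosen adaptively and at random and all other computation is free.

\paragraph{The Lanczos method.} Suppose that $0\preceq M\preceq I$ and $T\gg\log d$. From a random start, the Lanczos method confines $\lambda_1(M)$ to an interval of length $(1+o(1))(\log d/4T)^2$ \cite{KW}. With $d$ products one can read the whole matrix. Thus, for small $\epsilon$,
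\begin{equation}\label{eq:upper}
(1+o(1))\min\left\{d,\ \frac{\log d}{\sqrt{32\epsilon}}\right\}
\end{equation}
products suffice. Lanczos also produces a vector with a large Rayleigh quotient. An algorithm that only reports a number could conceivably be cheaper.

\paragraph{The high accuracy regime.} The main theorem of Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW} says that any algorithm with $(1-\beta)d$ products errs by $1/(20d^2)$ with probability $\Omega(\sqrt\beta)$. This is a factor $\log^2d$ below the Lanczos guarantee. The known lower bounds that contain the logarithm apply only when $d$ exceeds a higher power of $T$.

\paragraph{Our results.} We prove two lower bounds. The first shows that $(1-\beta)d$ products leave $\lambda_1(M)$ essentially uniform on an interval of length $\Theta_\beta(\log^2d/d^2)$. Like the theorem of \cite{BHSW}, it has a sparse version and holds for matrices with an eigengap. The second matches the leading constant of Lanczos for every $T\le(\frac14-o(1))d$.

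Together they show that \eqref{eq:upper} is the true complexity, except possibly when $\epsilon$ lies below $\log^2d/d^2$ by a bounded factor. In that window we obtain the order $\Theta(d)$, but we do not determine the constant throughout.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Reference & Output & Products needed & Range\\
\hline\hline
\cite{SER,BN} & vector & $\Omega(\log d/\sqrt\epsilon)$ & $d\ge\mathrm{poly}(1/\epsilon)$\\
\cite{BHSW} & value & $(1-\beta)d$, to fail w.p.\ $\le c\sqrt\beta$ & $\epsilon\le1/(20d^2)$\\
\hline
This paper & value & $(1-\beta)d$, to succeed w.p.\ $0.01$ & $\epsilon\le c_\beta\log^2d/d^2$\\
This paper & value & $(1-o(1))\log d/\sqrt{32\epsilon}$ & $\log^2d/d^2\le\epsilon=o(1)$\\
\hline
\end{tabular}
\caption{Lower bounds for adaptive randomized algorithms.}
\end{table}

\paragraph{Related Work.} Simchowitz, El Alaoui and Recht \cite{SER} proved the bound $\Omega(\log d/\sqrt{\gap})$ for eigenvector approximation in high dimension, using a spiked Wigner matrix. They note that their method extends to testing for the spike. Chewi et al.\ \cite{CDLLN} reduced adaptive algorithms to block Krylov methods when $d>T^2$. Bakshi and Narayanan \cite{BN} applied this reduction to low-rank approximation. Zhang et al.\ \cite{Z} prove lower bounds for low-rank approximation in all dimensions, without the logarithmic factor.

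Hard instances made from repeated eigenvalues with matching moments appear in \cite{CDLLN} and in the work of Derezi\'nski, Epperly and Meyer \cite{DEM}, whose general bound requires $d\gtrsim T^6$. We take from this line of work the idea of placing eigenvalues at interpolation nodes and varying their multiplicities. The rank of Fourier frequencies is used by Augustino et al.\ \cite{A} to prove quantum lower bounds, and Lemma~\ref{lem:fourier} is a classical statement in the same spirit. The fact that a Wishart matrix retains a fresh Wishart block after adaptive queries comes from \cite{BHSW}. The upper bound is due to Kuczy\'nski and Wo\'zniakowski \cite{KW}.

\paragraph{Proof Techniques.} Consider $\sum_ix_ig_ig_i^\top$ with independent Gaussian vectors $g_i$. Deleting two terms of weight $x$ multiplies the Fourier transform of its law by $\det(I+xQ)$. An algorithm with $T$ queries is sensitive only to frequencies $Q$ of rank at most $2T$, where this multiplier is a polynomial in $x$ of degree at most $2T$. By interpolation, deleting a pair of outliers is equivalent to a signed combination of deletions inside the spectrum. If the multiplicities there are random, each such deletion barely changes the distribution.

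This argument spends four dimensions per query. To reach $T=(1-\beta)d$, we add a Wishart matrix of rank $T+4$ and interpolate at only $\beta d/4$ nodes. The interpolation is no longer exact. We bound its remainder by constructing an unbiased estimator of $\det(I+zQ)$ from the queried columns of the Wishart matrix.

\subsection{Notation}
The space of real symmetric $d\times d$ matrices is $\Sym$. Eigenvalues are in decreasing order, $\gap(M)=(\lambda_1(M)-\lambda_2(M))/\lambda_1(M)$, and $\|M\|$ is the operator norm. A matrix is $s^2$-sparse if it has at most $s^2$ nonzero entries. Logarithms are natural. The letters $c,C$ denote universal constants, and a subscript $\beta$ allows dependence on $\beta$. For a signed or complex measure, $\|\sigma\|_1$ is the total mass of $|\sigma|$. Gaussian vectors and matrices have independent $\mathcal N(0,1)$ entries unless stated otherwise.

\section{Main Results}

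\begin{definition}[Query Model]
A \emph{$T$-query algorithm} chooses vectors $v_1,\dots,v_T$ and observes $Mv_1,\dots,Mv_T$. Each query, and the output, is a Borel function of the earlier answers and an independent random seed. The output is a number $\lh$ or a unit vector $\vh$. We write $\mathsf T(d,\epsilon)$ for the least $T$ such that some $T$-query algorithm has $\Pr[|\lh-\lambda_1(M)|\le\epsilon]\ge2/3$ for every $M\in\Sym$ with $0\preceq M\preceq I$.
\end{definition}

\subsection{Eigenvalue Problems}

Our first theorem strengthens \cite[Theorem 2.1]{BHSW}. It is proved in Section~\ref{sec:main}.

\begin{theorem}[Lower Bound at the Optimal Accuracy]\label{thm:main}
For every $\beta\in(0,1)$ there is $s_0(\beta)$ with the following property. For all $d\ge s\ge s_0(\beta)$, there are a number $\Delta=\Theta_\beta(\log^2s/s^2)$ and a distribution $\mathcal D$ on $s^2$-sparse matrices $M\in\Sym$ with $0\preceq M\preceq I$, such that every algorithm with at most $(1-\beta)s$ queries satisfies
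\[
\Pr_{M\sim\mathcal D}\left[|\lh-\lambda_1(M)|\le\epsilon\right]\le\frac{2\epsilon}{\Delta}+s^{-1/20}\qquad\text{for all }\epsilon>0 .
\]
Almost surely, $\gap(M)\ge\Delta/2$ and $\lambda_1(M)\ge1-4\Delta$.
\end{theorem}

At the accuracy $1/(20s^2)$ considered in \cite{BHSW}, the probability of failure is therefore $1-O_\beta(1/\log^2s)$. The proof gives $\Delta\ge e^{-O(1/\beta)}\log^2s/s^2$, and we have not optimized the dependence on $\beta$.

The second theorem, proved in Section~\ref{sec:sharp}, gives the leading constant. Part (b) is the Lanczos bound of \cite{KW}, in the form we need.

\begin{theorem}[Sharp Minimax Error]\label{thm:sharp}
Let $d$ exceed a universal constant.
\begin{enumerate}
\item[(a)] If $1\le T\le d/4-d/\log d$, then every $T$-query algorithm has an input $0\preceq M\preceq I$ on which, with probability at least $1/2-1/\log d$,
\[
|\lh-\lambda_1(M)|\ge\frac12\tanh^2\left(\frac{\log d-5\log\log d}{4T}\right)-\frac{2}{d^{4}} .
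\]
\item[(b)] For every $T\ge1$ there is a $T$-query algorithm such that, on every input $0\preceq M\preceq I$, with probability at least $1-1/\log d$,
\[
|\lh-\lambda_1(M)|\le\frac12\tanh^2\left(\frac{\log d+4\log\log d}{4T-2}\right).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Query Complexity]\label{cor:complexity}
As $d\to\infty$,
\[
\mathsf T(d,\epsilon)=
\begin{cases}
(1-o(1))\,d & \text{if }\epsilon=o(\log^2d/d^2),\\[4pt]
(1+o(1))\,\dfrac{\log d}{4\artanh\sqrt{2\epsilon}} & \text{if }\log^2d/d^2\le\epsilon\le1/4 .
\end{cases}
\]
For all $\epsilon\le\log^2d/d^2$ we have $\mathsf T(d,\epsilon)=\Theta(d)$.
\end{corollary}
\begin{proof}
The first case is Theorem~\ref{thm:main} with $s=d$ and an arbitrarily small fixed $\beta$. In the second case, $T_0=\log d/(4\artanh\sqrt{2\epsilon})$ lies between $c\log d$ and $d/\sqrt{32}$. Fix a small $\delta>0$. At $T=\lfloor(1-\delta)T_0\rfloor$, the bound in Theorem~\ref{thm:sharp}(a) is at least $(1+c\delta)\epsilon-2d^{-4}>\epsilon$ for large $d$. At $T=\lceil(1+\delta)T_0\rceil$, the bound in (b) is at most $\epsilon$. The last claim follows by monotonicity in $\epsilon$.
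\end{proof}

\subsection{Approximating the Top Eigenvector}

One more query evaluates the Rayleigh quotient of $\vh$. The two constructions then give the following statements, which we prove along with the respective theorems.

\begin{corollary}[Lower Bounds for Eigenvectors]\label{cor:vector}
\leavevmode
\begin{enumerate}
\item[(a)] In the setting of Theorem~\ref{thm:main}, an algorithm with at most $(1-\beta)s-1$ queries has $\vh^\top M\vh\ge\lambda_1(M)-\Delta/2$ with probability at most $s^{-1/20}$.
\item[(b)] In the setting of Theorem~\ref{thm:sharp}(a), an algorithm with $T-1$ queries has an input on which, with probability at least $1-1/\log d$,
\[
\lambda_1(M)-\vh^\top M\vh\ge\tanh^2\left(\frac{\log d-5\log\log d}{4T}\right)-\frac4{d^4}.
\]
\end{enumerate}
\end{corollary}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We first state four lemmas and then deduce the theorem. The longer proofs are in Section~\ref{sec:omitted}. Throughout, $1\le T<d$.

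\subsection{Distinguishing Distributions with $T$ Queries}

All signed measures on $\Sym$ below are finite and have finite moments of every order. We write convolution as a product, with $1$ for the point mass at zero. The Fourier transform is
\[
\widehat\sigma(Q)=\int e^{-\tr(QM)/2}\,\sigma(dM),\qquad Q\in i\,\Sym .
\]

We add a small smooth perturbation to every instance. Fix a $C^\infty$ probability density $\varphi$ supported in $[-1,1]$. Let $E\in\Sym$ have independent entries on and above the diagonal, with density $d^5\varphi(d^5t)$, and let $\phi$ be its law. Then $\|E\|\le d^{-4}$. Define the seminorm
\[
\|\sigma\|_T=\sup_F\left|\int F\,d(\sigma\phi)\right|,
\]
where $F:\Sym\to[-1,1]$ ranges over functions computed by deterministic $T$-query algorithms.

If inputs are drawn from $\sigma\phi$ or from $\sigma'\phi$, the probability of any event concerning the output differs by at most $\|\sigma-\sigma'\|_T$. This also holds for randomized algorithms, by conditioning on the seed. For fixed $N$, the function $F(N+\cdot)$ is again computed with $T$ queries. Hence
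\begin{equation}\label{eq:module}
\|\sigma\|_T\le\|\sigma\phi\|_1\le\|\sigma\|_1,\qquad \|\rho\sigma\|_T\le\|\rho\|_1\|\sigma\|_T .
\end{equation}

\begin{lemma}[Low-Rank Frequencies]\label{lem:fourier}
If $\widehat\sigma(Q)=0$ whenever $Q$ has rank at most $2T$, then $\|\sigma\|_T=0$.
\end{lemma}

For $x\in\R$, let $\gamma_x$ be the law of $xgg^\top$ with $g\in\R^d$ Gaussian. Put
\[
q_Q(x)=\det(I+xQ),\qquad\text{so that}\qquad \widehat{\gamma_x}(Q)^2=1/q_Q(x).
\]
The polynomial $q_Q$ has degree at most the rank of $Q$. The next lemma replaces Lemma~\ref{lem:fourier} when $T$ is close to $d$.

\begin{lemma}[Wishart Smoothing]\label{lem:wishart}
Let $\nu=\gamma_1^{T+4}$ be the Wishart law with $T+4$ degrees of freedom. Suppose that
\[
\widehat\sigma(Q)=\widehat\nu(Q)\,\widehat\rho(Q)\int q_Q(z)\,\alpha(dz)\qquad\text{for all }Q\in i\,\Sym,
\]
where $\rho$ is a probability measure on $\Sym$ and $\alpha$ is a complex measure on the circle $|z|=1$. Then $\|\sigma\|_T\le C_0^d\|\alpha\|_1$ for a universal constant $C_0$.
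\end{lemma}

\subsection{Spectra with Random Multiplicities}

\begin{definition}[The Random Multiset]\label{def:multiset}
Fix an integer $J\ge1$ and reals $\xi\in(0,1]$, $K\ge1$. Let $x_j=\xi\sin^2(j\pi/2J)$ for $0\le j\le J$. For $1\le j\le J$, put $k_j=\lceil K/j\rceil$ and draw $n_j$ independently and uniformly from $\{1,\dots,k_j\}$. The multiset $\Lambda$ contains $2n_j$ copies of $x_j$ for each $j\ge1$. Thus
\[
2J\le|\Lambda|\le L:=2J+2K(1+\log J).
\]
\end{definition}

For a multiset $\Gamma$ of reals with even multiplicities, let $\Psi_\Gamma(Q)=\prod_{x\in\Gamma}q_Q(x)^{-1/2}$. This is the Fourier transform of $\prod_{x\in\Gamma}\gamma_x$. Let $\ell_0,\dots,\ell_J$ be the Lagrange polynomials of the nodes $x_0,\dots,x_J$, and write
\[
\Rem_y(q)=q(y)-\sum_{j=0}^J\ell_j(y)q(x_j).
\]

\begin{lemma}[Hiding Two Outliers]\label{lem:interp}
Let $u>0$ and $y=-\xi\sinh^2(u/2J)$. There is a finitely supported signed measure $\tau$, on multisets with even multiplicities and size at most $L+2$, such that
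\[
\|\tau\|_1\le\frac{ue^u(1+\log J)}{2K}
\]
and, for every $Q\in i\,\Sym$,
\begin{equation}\label{eq:identity}
\E\Psi_\Lambda(Q)-\E\Psi_{\Lambda\cup\{y,y\}}(Q)-\int\Psi_\Gamma(Q)\,\tau(d\Gamma)=\Rem_y(q_Q)\,\E\Psi_{\Lambda\cup\{y,y\}}(Q).
\end{equation}
\end{lemma}
\begin{proof}
Write $q=q_Q$. The first two terms on the left combine to $(q(y)-1)\E\Psi_{\Lambda\cup\{y,y\}}$. Since $\sum_j\ell_j=1$ and $q(x_0)=1$,
\[
q(y)-1=\Rem_y(q)+\sum_{j=1}^J\ell_j(y)(q(x_j)-1).
\]
The expectation $\E\Psi_{\Lambda\cup\{y,y\}}$ factors over the nodes, and the $j$th factor telescopes:
\[
(q(x_j)-1)\cdot\frac1{k_j}\sum_{n=1}^{k_j}q(x_j)^{-n}=\frac{1-q(x_j)^{-k_j}}{k_j}.
\]
So \eqref{eq:identity} holds with $\tau=\sum_{j\ge1}\ell_j(y)k_j^{-1}(\pi_{j,0}-\pi_{j,k_j})$, where $\pi_{j,n}$ is the law of $\Lambda\cup\{y,y\}$ with $n_j$ replaced by $n$.

It remains to bound $\ell_j(y)$. Put $h=u/2J$ and $\theta_j=j\pi/2J$. In the variable $t=1-2x/\xi$, the nodes are $\cos2\theta_j$ and $y$ becomes $\cosh2h$. The nodes are the zeros of $(t^2-1)U_{J-1}(t)$, where $U_{J-1}$ is the Chebyshev polynomial of the second kind. This product equals $\sinh(2h)\sinh u$ at $\cosh2h$, and its derivative has modulus $J$ or $2J$ at each node. We have $\sinh^2h+\sin^2\theta_j\ge\cosh^2h\,\sin^2\theta_j$ and $\sin\theta_j\ge j/J$. Hence, for $j\ge1$,
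\[
|\ell_j(y)|\le\frac{\sinh(2h)\sinh u}{2J(\sinh^2h+\sin^2\theta_j)}\le\frac{\tanh h\,\sinh u}{J\sin^2\theta_j}\le\frac{ue^u}{4j^2}.
\]
Summing $2|\ell_j(y)|/k_j\le ue^u/(2Kj)$ over $j$ gives the bound on $\|\tau\|_1$.
\end{proof}

To obtain an eigengap we need a single outlier. Continuity in $y$ provides one, at the cost of a factor $\sqrt d\log d$.

\begin{lemma}[From Two Outliers to One]\label{lem:single}
Let $\rho$ be a probability measure and $-1\le y_*<0$. Suppose that $\|(1-\gamma_y^2)\rho\|_T\le\eta$ for all $y\in[y_*,0)$. Then, for all such $y$,
\[
\|(1-\gamma_y)\rho\|_T\le C\eta\sqrt d\log d+C/d .
\]
\end{lemma}
\begin{proof}
Let $y'=y/(1+d^{-1/2})$, $a=\gamma_y$ and $b=\gamma_{y'}$. The relative entropy of $\mathcal N(0,(1+d^{-1/2})I)$ with respect to $\mathcal N(0,I)$ is at most $1/4$. Pinsker's inequality therefore gives $\|a-b\|_1\le1$. Convolution is commutative, so
\[
2(a-b)=2(a-b)(1-a^2)+a(a^2-b^2)+a(a-b)^2 .
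\]
Multiply by $\rho$ and apply \eqref{eq:module}. This gives $2\|(a-b)\rho\|_T\le2\eta+2\eta+\|(a-b)\rho\|_T$, that is, $\|(\gamma_y-\gamma_{y'})\rho\|_T\le4\eta$.

After $O(\sqrt d\log d)$ such steps we reach a weight $y''$ with $|y''|\le d^{-8}$. For that weight,
\[
\|(1-\gamma_{y''})\rho\|_T\le\|(1-\gamma_{y''})\phi\|_1\le d^5\|\varphi'\|_{L^1}\,|y''|\sum_{i\le j}\E|g_ig_j|\le C/d .
\]
The triangle inequality finishes the proof.
\end{proof}

\subsection{Completing the Proof}

It suffices to treat $s=d$, since an $s\times s$ instance can be padded with zeros and its queries simulated one for one. We may also assume $\beta\le1/2$. Let $d$ be large in terms of $\beta$, and set
\[
T=\lfloor(1-\beta)d\rfloor,\qquad J=\lfloor\beta d/4\rfloor,\qquad K=d^{0.9},\qquad m=d-(T+4)-2J\ge\beta d/3 .
\]
Choose $\xi=e^{-C/\beta}\le1/2$, with $C$ so large that $2(4\xi)^{J+1}C_0^d\le e^{-d}$. Put
\[
y_*=-\xi\sinh^2\left(\frac{0.1\log d}{2J}\right),\qquad \Delta=\frac{m|y_*|}{20d}=\Theta_\beta\left(\frac{\log^2d}{d^2}\right).
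\]
Let $\mu=\E\prod_{x\in\Lambda}\gamma_x$, and let $H$ have law $\mu\nu$. Thus $H$ is a sum of fewer than $d$ terms $xgg^\top$ with weights in $(0,1]$.

\begin{lemma}[Location of the Outlier]\label{lem:spectrum}
Fix $y\in[y_*,y_*/2]$, and let $g$ be Gaussian and independent of $H$. With probability at least $1-1/d$,
\[
\|H\|\le9d\qquad\text{and}\qquad\lambda_{\min}(H+ygg^\top)=my\left(1+O_\beta(d^{-0.1}\log d)\right).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:vector}(a)]
Let $y\in[y_*,0)$ and $\omega(z)=\prod_{j=0}^J(z-x_j)$. For every polynomial $q$, the residue theorem gives
\[
\Rem_y(q)=\frac1{2\pi i}\oint_{|z|=1}\frac{\omega(y)}{\omega(z)(z-y)}\,q(z)\,dz .
\]
Since $|y|\le\xi\le1/2$, this has the form $\int q\,d\alpha$ with $\|\alpha\|_1\le2(4\xi)^{J+1}$.

Take $\tau$ from Lemma~\ref{lem:interp}, and let $\widetilde\tau=\int\prod_{x\in\Gamma}\gamma_x\,\tau(d\Gamma)$. By \eqref{eq:identity}, the measure $\sigma=\nu\big((1-\gamma_y^2)\mu-\widetilde\tau\big)$ satisfies the hypothesis of Lemma~\ref{lem:wishart} with $\rho=\gamma_y^2\mu$. Here $u\le0.1\log d$, so
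\[
\|(1-\gamma_y^2)\mu\nu\|_T\le\|\tau\|_1+e^{-d}\le d^{-0.8}\log^2d .
\]
Lemma~\ref{lem:single} now yields
\begin{equation}\label{eq:close}
\|(1-\gamma_y)\mu\nu\|_T\le d^{-1/4}\qquad\text{for all }y\in[y_*,0).
\end{equation}

Draw $y$ uniformly from $[y_*,y_*/2]$, independently of $H,g,E$, and define
\[
M_y=(1-4\Delta)I-\frac{H+ygg^\top+E}{10d},\qquad \lambda(y)=1-4\Delta+\frac{m|y|}{10d}.
\]
Then $\lambda(y)$ is uniform on $[1-3\Delta,1-2\Delta]$. Let $\mathcal E$ be the event of Lemma~\ref{lem:spectrum}. On $\mathcal E$ we have $0\preceq M_y\preceq I$ and $|\lambda_1(M_y)-\lambda(y)|\le r$, where $r=O_\beta(\Delta d^{-0.1}\log d)$. Since $H\succeq0$, interlacing gives $\lambda_2(M_y)\le1-4\Delta+d^{-5}$. The claims on $\gap$ and $\lambda_1$ follow. Let $\mathcal D$ be the law of $M_y$ conditioned on $\mathcal E$. This conditioning changes probabilities by at most $1/d$.

Let $\lh_0$ be the output of the algorithm on $M_0=(1-4\Delta)I-(H+E)/(10d)$. It is independent of $y$. Applying \eqref{eq:close} for each value of $y$,
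\[
\Pr_{\mathcal D}\left[|\lh-\lambda_1(M)|\le\epsilon\right]\le\Pr\left[|\lh_0-\lambda(y)|\le\epsilon+r\right]+d^{-1/4}+\frac1d\le\frac{2\epsilon}\Delta+d^{-1/20}.
\]

For the corollary, spend one more query to compute $\vh^\top M\vh$. On $M_0$ this number never exceeds $1-4\Delta+d^{-5}$. By \eqref{eq:close}, under $\mathcal D$ it exceeds that value with probability at most $d^{-1/4}+1/d$. Finally, $1-4\Delta+d^{-5}<\lambda_1(M)-\Delta/2$ on $\mathcal E$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

The eigenvalues of $\sum_ix_ig_ig_i^\top$ are only roughly proportional to the weights $x_i$. To keep the leading constant we use orthonormal vectors instead. For a multiset $\Gamma$ of size at most $d$, let $D_\Gamma\in\Sym$ be the diagonal matrix with entries $\Gamma$, padded with zeros. Let $\mathsf H_\Gamma$ be the law of $OD_\Gamma O^\top$, with $O$ a Haar orthogonal matrix.

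We use three standard facts about the zonal polynomials $C_\kappa$, indexed by partitions $\kappa$; see \cite[Chapter 7]{Mu} and \cite[Sections VI.10 and VII.2]{Ma}. A zonal polynomial of a matrix is evaluated at its eigenvalues.
\begin{enumerate}
\item[(Z1)] $C_\kappa$ is symmetric and homogeneous of degree $|\kappa|$, and appending zero arguments does not change it. It vanishes if $\kappa$ has more parts than there are nonzero arguments. Those with at most $r$ parts are linearly independent as polynomials in $r$ variables.
\item[(Z2)] For small arguments, $\prod_{i,j}(1-a_ib_j)^{-1/2}=\sum_\kappa c_\kappa C_\kappa(a)C_\kappa(b)$, with constants $c_\kappa>0$.
\item[(Z3)] $\E\exp\tr(QODO^\top)=\sum_\kappa C_\kappa(Q)C_\kappa(D)/(|\kappa|!\,C_\kappa(I_d))$, summed over $\kappa$ with at most $d$ parts.
\end{enumerate}

\begin{lemma}[From Gaussian to Orthonormal Vectors]\label{lem:haar}
Let $2T\le d$, and let $\pi$ be a finitely supported signed measure on multisets with even multiplicities and size at most $d$. If $\int\Psi_\Gamma(Q)\,\pi(d\Gamma)=0$ for all $Q\in i\,\Sym$ of rank at most $2T$, then $\|\int\mathsf H_\Gamma\,\pi(d\Gamma)\|_T=0$.
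\end{lemma}
\begin{proof}
By (Z2), $\Psi_\Gamma(Q)=\sum_\kappa c_\kappa C_\kappa(D_\Gamma)C_\kappa(-Q)$ for small $Q$. Compare homogeneous parts and use the independence in (Z1). This gives $\int C_\kappa(D_\Gamma)\,\pi(d\Gamma)=0$ for every $\kappa$ with at most $2T$ parts. When $Q$ has rank at most $2T$, no other partition contributes to (Z3). So the Fourier transform of $\int\mathsf H_\Gamma\,\pi(d\Gamma)$ vanishes at such $Q$, and Lemma~\ref{lem:fourier} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a) and Corollary~\ref{cor:vector}(b)]
Apply Lemma~\ref{lem:interp} with
\[
J=2T,\qquad\xi=1,\qquad K=d/\log^2d,\qquad u=\log d-5\log\log d .
\]
For large $d$ we have $L+2\le d$ and $\|\tau\|_1\le1/\log d$. If $Q$ has rank at most $2T$, then $\deg q_Q\le J$, so the right side of \eqref{eq:identity} is zero. Lemma~\ref{lem:haar} and \eqref{eq:module} give
\begin{equation}\label{eq:haarclose}
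\left\|\E\mathsf H_\Lambda-\E\mathsf H_{\Lambda\cup\{y,y\}}\right\|_T\le\|\tau\|_1\le1/\log d .
\end{equation}

Let $Z=1+|y|=\cosh^2(u/4T)$. Draw $Y$ from either of the two laws in \eqref{eq:haarclose}, and give the algorithm
\[
M=\frac{(1+d^{-4})I-(Y+E)}{Z+2d^{-4}} .
\]
The spectrum of $Y$ lies in $[y,1]$, so $0\preceq M\preceq I$. Without the outliers, $\lambda_1(M)\le1/Z+2d^{-4}$. With them, $\lambda_1(M)\ge1-2d^{-4}$. These two thresholds differ by $\tanh^2(u/4T)-4d^{-4}$. By \eqref{eq:haarclose}, the two probabilities that $\lh$ falls on the wrong side of their midpoint sum to at least $1-1/\log d$. This proves (a).

Without the outliers, $\vh^\top M\vh\le1/Z+2d^{-4}$ always. By \eqref{eq:haarclose}, the same holds with probability at least $1-1/\log d$ when they are present. This proves the corollary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
We follow \cite{KW}. Let $h=(\log d+4\log\log d)/(4T-2)$ and let $g$ be Gaussian. With $T$ queries, compute the largest Rayleigh quotient $\theta$ on $\mathrm{span}(g,Mg,\dots,M^{T-1}g)$, and output $\theta+\frac12\tanh^2h$. Since $\theta\le\lambda_1\le1$, the claimed bound holds unless $\theta<\lambda_1/\cosh^2h$.

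Assume $\lambda_1>0$, work in an eigenbasis, and put $t_i=\sqrt{\lambda_i/\lambda_1}\,\cosh h$. The polynomial $U_{2T-2}$ is even, so the vector with coordinates $g_iU_{2T-2}(t_i)$ lies in the span. If $\theta<\lambda_1/\cosh^2h$, then
\[
\sum_ig_i^2(t_i^2-1)U_{2T-2}(t_i)^2<0 .
\]
The first term is $g_1^2\sinh^2((2T-1)h)$, and the $i$th term is at least $-g_i^2$. Hence $|g_1|/\|g\|\le1/\sinh((2T-1)h)$. This has probability at most $\sqrt d/\sinh((2T-1)h)\le1/\log d$.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:main}}\label{sec:omitted}

\subsection{Proof of Lemma~\ref{lem:fourier}}

By Gram--Schmidt, we may assume that a deterministic algorithm makes exactly $T$ orthonormal queries. For a fixed orthonormal frame $V=(v_1,\dots,v_T)$, let $w_t$ be the projection of $Mv_t$ onto $\{v_1,\dots,v_{t-1}\}^\perp$. Write $w_V(M)=(w_1,\dots,w_T)$. In an orthonormal basis extending $V$, these are the entries on and below the diagonal in the first $T$ columns of $M$. They determine $MV$.

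For a Schwartz function $f$ on $\Sym$, let $f_V(w)$ be the integral of $f$ over the remaining entries. It is a Schwartz function of $w$, defined at every point. Lebesgue measure on $\Sym$ is invariant under orthogonal changes of basis. The first query is fixed, the second is fixed once $w_1$ is given, and so on. Applying Fubini's theorem once for each query gives
\begin{equation}\label{eq:fubini}
\int F(M)f(M)\,dM=\int F(w)\,f_{V(w)}(w)\,dw .
\end{equation}
Here $V(w)$ is the frame that the algorithm chooses on answers $w$, and $dw$ is iterated Lebesgue measure.

The linear functionals of $w_V(M)$ are the maps $M\mapsto\tr(QM)$ where, in a basis extending $V$,
\begin{equation}\label{eq:block}
Q=\begin{pmatrix}S&R^\top\\R&0\end{pmatrix},\qquad S=S^\top\text{ of size }T\times T .
\end{equation}
So the Fourier transform of $f_V$ is the restriction of $\widehat f$ to matrices of this form, all of which have rank at most $2T$. Take $f$ to be the density of $\sigma\phi$, which is a Schwartz function. Then $f_V$ is identically zero for every $V$, and \eqref{eq:fubini} vanishes. \qed

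\subsection{Proof of Lemma~\ref{lem:wishart}}

Put $n=T+4$ and $W=XX^\top$, with $X$ a $d\times n$ Gaussian matrix. Given a frame $V$, use a basis extending it. Let $A$ be the top left $T\times T$ block of $W$, and let $B$ be the block below it.

\paragraph{Adaptive queries.} We recall the argument of \cite[Lemma 3.4]{BHSW}, which works for any number of columns. Condition on the first row of $X$, and split the other rows along it and orthogonally to it. This shows that $W_{11}\sim\chi^2_n$ and that, given $W_{11}$, the rest of the first column is $\mathcal N(0,W_{11}I)$. It also shows that the Schur complement of $W_{11}$ is an independent Wishart matrix with $n-1$ degrees of freedom. This complement is orthogonally invariant, so the step can be repeated with any second query that depends on the first answer. By induction we get two facts.
\begin{enumerate}
\item[(W1)] For a fixed frame, $w_V(W)$ has a density $p_V$, namely the product of these one-step conditional densities. For an adaptive algorithm, the answers have density $p_{V(w)}(w)$.
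\item[(W2)] For every adaptive algorithm, $\det A$ is a product of independent $\chi^2_n,\chi^2_{n-1},\dots,\chi^2_5$ variables. In particular,
\[
\E(\det A)^{-2}=\prod_{k=5}^n\frac1{(k-2)(k-4)}\le\frac1{(T!)^2}.
\]
\end{enumerate}

\paragraph{The estimator and its size.} Let $\zeta$ have the Gamma distribution with shape $3$ and scale $1$, and let $G'$ be an independent $(d-T)\times T$ Gaussian matrix. Define
\[
\widetilde R=-BA^{-1}+iG'A^{-1/2},\qquad
\Pi_z=\E_{\zeta,G'}\det\left((1-z)I+z\zeta A^{-1}+z(1-z)\widetilde R^\top\widetilde R\right),
\]
where the transpose involves no conjugation. This is a function of $V$ and $w_V(W)$.

Multiply the matrix inside the determinant by $A^{1/2}$ on both sides. For $|z|=1$, the singular values of the result sum to at most
\[
2\tr A+T\zeta+2\tr(BA^{-1}B^\top)+2\|G'\|_F^2\le 2\tr W+T\zeta+2\|G'\|_F^2=:\Upsilon,
\]
because the Schur complement of $A$ in $W$ is positive semidefinite. By the AM--GM inequality, $|\Pi_z|\le(\det A)^{-1}\E_{\zeta,G'}(\Upsilon/T)^T$. The moments of Gamma variables give $(\E\Upsilon^{2T})^{1/2T}\le Cd^2$. By Cauchy--Schwarz and (W2), every adaptive algorithm satisfies
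\begin{equation}\label{eq:size}
\E|\Pi_z|\le\frac{(Cd^2/T)^T}{T!}\le\left(\frac{Ce\,d^2}{T^2}\right)^T\le C_0^d .
\end{equation}

\paragraph{Unbiasedness.} Fix $V$. We claim that for imaginary $Q$ of the form \eqref{eq:block},
\begin{equation}\label{eq:unbiased}
\E\left[\Pi_z\,e^{-\tr(QW)/2}\right]=q_Q(z)\,\E\left[e^{-\tr(QW)/2}\right].
\end{equation}
By the moment bounds above, both sides are holomorphic in $Q$ on the tube where $\mathrm{Re}\,Q$ is sufficiently small. It therefore suffices to treat small real $Q$.

Tilting by $e^{-\tr(QW)/2}$ makes the columns of $X$ independent $\mathcal N(0,(I+Q)^{-1})$ vectors. Put $\Xi=I+S-R^\top R$. The first $T$ coordinates $x$ of a column have covariance $\Xi^{-1}$, and given $x$ the others are $\mathcal N(-Rx,I)$. So under the tilted law, $A$ is Wishart with covariance $\Xi^{-1}$, and $-BA^{-1}=R+GA^{-1/2}$ with $G$ Gaussian and independent of $A$. We must show that the mean of $\Pi_z$ under this law is
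\begin{equation}\label{eq:target}
q_Q(z)=\det(I+zS-z^2R^\top R)=\det\left((1-z)I+z\Xi+z(1-z)R^\top R\right).
\end{equation}

First condition on $A$ and $\zeta$. We have $\widetilde R=R+(G+iG')A^{-1/2}$, and the law of $G+iG'$ is invariant under multiplication by unit complex numbers. The mean of a polynomial in $\widetilde R$ is thus its value at $R$. So we may replace $\widetilde R$ by $R$.

The determinant of a fixed matrix plus $z\zeta A^{-1}$ is a linear combination of minors of $\zeta A^{-1}$. It remains to show that the mean of each minor of $\zeta A^{-1}$ is the corresponding minor of $\Xi$. By the Cauchy--Binet formula we may take $\Xi=I$. A principal $j\times j$ minor of $A^{-1}$ is the reciprocal of the determinant of a Schur complement. That determinant is a product of independent $\chi^2_5,\dots,\chi^2_{j+4}$ variables, so the minor has mean
\[
\frac1{3\cdot4\cdots(j+2)}=\frac1{\E\zeta^j}.
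\]
A nonprincipal minor is bounded by the geometric mean of two principal ones, so it is integrable. Its mean is zero by invariance under sign changes of coordinates. This gives the mean \eqref{eq:target} and proves \eqref{eq:unbiased}.

\paragraph{Conclusion.} Let $f$ be the density of $\sigma\phi$, and let $N$ have law $\rho\phi$. For every fixed frame $V$,
\[
f_V(w)=\int\E_N\left[(p_V\Pi_z)\big(w-w_V(N)\big)\right]\alpha(dz).
\]
Indeed, the two sides have the same Fourier transform, by \eqref{eq:unbiased} and the hypothesis on $\sigma$. Both are continuous, since $w_V(N)$ has a Schwartz density, so they agree at every $w$.

Substitute this identity into \eqref{eq:fubini}, take absolute values, and integrate over $w$ first. For fixed $N$, an algorithm run on $W+N$ is an adaptive algorithm for $W$. By (W1), its answers have density $p_{V(w)}(w-w_{V(w)}(N))$. The integral over $w$ is therefore at most $\E|\Pi_z|$ for that algorithm. By \eqref{eq:size}, $|\int Ff|\le C_0^d\|\alpha\|_1$. \qed

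\subsection{Proof of Lemma~\ref{lem:spectrum}}

For $p\le d$, the singular values of a $d\times p$ Gaussian matrix lie within $\sqrt p+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ \cite[Theorem II.13]{DS}. Each estimate below fails with probability $o(1/d)$.

First, $\|H\|\le9d$ and $\|g\|^2\le2d$. Next, form a matrix from the $T+4$ vectors of weight one and from two vectors at each node $x_j$ with $j\ge\sqrt d$. It has at most $d-m$ columns, so its least squared singular value is at least $c_\beta d$. All these weights are at least $\xi/d$. Hence $H\succeq c'_\beta P$, where $P$ projects onto the span of these columns and $I-P$ has rank $m+O(\sqrt d)$. The projection $P_0$ onto $\ker H$ has rank at least $m-2K(1+\log J)>0$.

Almost surely $P_0g\ne0$, so $H+ygg^\top$ has a negative eigenvalue $-\lambda$. It satisfies $\lambda\le|y|\|g\|^2=O_\beta(\log^2d/d)$, and the eigenvalue equation gives
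\[
\frac\lambda{|y|}=g^\top\lambda(H+\lambda I)^{-1}g .
\]
Since $P_0\preceq\lambda(H+\lambda I)^{-1}\preceq I-P+(\lambda/c'_\beta)P$, we obtain
\[
\|P_0g\|^2\le\frac\lambda{|y|}\le\|(I-P)g\|^2+O_\beta(\log^2d).
\]
Given the two projections, both squared norms are chi-squared variables, and they lie within $d^{0.6}$ of their means. Thus $\lambda/|y|=m+O(d^{0.9}\log d)$. The lemma follows because $m\ge\beta d/3$. \qed

\end{document}
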